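# The Limits of Pooling Multi-Item Feedback from Multiple Loggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline evaluation often pools the logs of several past policies. With bandit feedback, the Balanced Inverse Propensity Score (IPS) estimator is never worse than Naive IPS. It also matches, up to an additive term, the best nonnegative weighting of the loggers chosen with full knowledge of the utilities. We determine how far these guarantees extend to rankings and judgment pools, where the metric sums over $L$ items and one record reveals up to $K$ of them. The smallest factor that any estimator, biased or not, can guarantee against the best weighting is
$$(1+o(1))\cdot\tfrac14\min\{K,\sqrt{2L}\}\qquad(K\to\infty).$$
Balanced IPS attains this limit when $K\le\sqrt{2L}$. When $K=L$ it can lose a factor $L/4$ even to Naive IPS, whereas other weights that ignore the utilities lose only $(1+o(1))\sqrt{L/8}$. An explicit convex program gives weights that lose at most $2\sqrt L$.

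## 1 Introduction

Search engines and recommenders are redeployed often, so their logs mix the behavior of many policies. Agarwal, Basu, Schnabel and Joachims [1] showed that it matters how such logs are combined. For contextual bandits they proved that two estimators, Balanced IPS and Weighted IPS, never have larger variance than Naive IPS. They closed by suggesting that similar advantages should exist for other kinds of partial feedback, pointing to clicks on rankings [11].

In those settings one record reveals several items. The contributions of these items are correlated, so the best way to divide one item among the loggers depends on the unknown utilities of the others. This paper determines the cost of that dependence.

We first show that under independent examination the comparison with Naive IPS survives for two items and fails for three, and we find the exact worst-case ratio. We then prove a lower bound for all estimators, which holds already for deterministic top-$K$ rankers and binary utilities. Finally, we match the lower bound, including its leading constant, for any number of loggers and any dependence among the observed items. For long lists this needs weights other than the balanced ones, and we obtain them from an entropy argument.

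## 2 Related Work

For bandit feedback, Veach and Guibas [16] proved that balanced weights are within an additive term of any other weights. Kondapaneni et al. [15] pointed out that the competing weights must be nonnegative. We use this benchmark. Kallus, Saito and Uehara [12] derived the efficiency bound for multiple loggers and showed that balanced weights with a consistent reward model attain it. Huh and Seo [10] derived variance-optimal sample-dependent weights and an estimator that attains their variance asymptotically. These results concern one observed action per record, which is our case $K=1$.

For rankings, the closest work is the intervention-aware estimator of Oosterhuis and de Rijke [17]. In the absence of trust bias it is the Balanced IPS estimator below, and their intervention-oblivious estimator is Naive IPS. They prove unbiasedness and report substantial empirical gains. Survey statisticians use the same constructions to combine sampling frames [9, 13]. Simulations by Chauvet and Tandeau de Marsac [3] show that the balanced version can lose accuracy there. We know of no earlier sharp worst-case bound in either literature.

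Our analysis treats weighting as oblivious routing, with items as commodities and utilities as demands. The complete-graph design in Section 5 adapts the example of Azar et al. [2] for congestion in directed graphs. Upper bounds are known for directed congestion [8] and for $\ell_p$ norms in undirected graphs [5]. We need the Euclidean norm with arbitrary nonnegative load vectors, which those results do not cover. The Markov chain in our proof is suggested by the variational formula for a principal eigenvalue [4], and our convex program borrows the objective of proportional fairness [14].

## 3 Problem Setting

Contexts $x$ are drawn from a distribution on a finite set $\mathcal X$. Each context has $L$ items. Item $d$ contributes an unknown amount $\delta(x,d)\ge0$ to the target policy's metric. For DCG with cutoff $L$, for example, the items are the target's top $L$ documents and $\delta$ is discounted relevance. We want to estimate
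$$U=\mathbb E_x\sum_{d=1}^L\delta(x,d).$$

Logger $i\in\{1,\dots,m\}$ induces a known distribution $\pi_i(S\mid x)$ over sets $S$ of at most $K\le L$ items. Its log $\mathcal D^i$ contains $n_i$ records, each consisting of $x$, $S$ and the values $\delta(x,d)$ for $d\in S$. All records are independent. Write $n=\sum_i n_i$ and $n_{\min}=\min_i n_i$.

Let $p_{id}(x)$ be the probability that $d\in S$ under logger $i$. We assume that for each $(x,d)$ it is positive for some $i$. The context distribution, loggers and log sizes together form a *design*. Estimators may use the whole design. Bandit feedback is the case $K=1$, with actions as items and the target's action probabilities absorbed into $\delta$.

**Definition 3.1 (Weighting).** A weighting consists of numbers $w_{id}(x)\ge0$ that satisfy $\sum_i w_{id}(x)=1$ and vanish where $p_{id}(x)=0$. It defines the unbiased estimator
$$\hat U_w=\sum_{i=1}^m\frac1{n_i}\sum_{(x,S)\in\mathcal D^i}\ \sum_{d\in S}\frac{w_{id}(x)\,\delta(x,d)}{p_{id}(x)}.$$

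Balanced IPS takes $w_{id}\propto n_ip_{id}$. When all propensities are positive, Naive IPS takes $w_{id}=n_i/n$, and Weighted IPS takes the variance-minimizing weights among those depending only on $i$.

Let $V^*=\min_w\mathrm{Var}[\hat U_w]$. As in Weighted IPS, the minimizer may depend on $\delta$.

**Definition 3.2 (Competitive Ratio).** An estimator is *$\rho$-competitive* for a design if, for all $\delta\ge0$,
$$\mathbb E(\hat U-U)^2\le\rho\,\big(V^*+U^2/n_{\min}\big).$$
Let $\rho^*(K,L)$ be the infimum of those $\rho$ for which every design has a $\rho$-competitive estimator.

The Veach–Guibas bound implies that Balanced IPS is $1$-competitive when $K=1$. Theorems 4.2, 5.1 and 6.1 together give our main result.

**Theorem 3.3.** For $2\le K\le L$ and $L\ge3$,
$$\frac{\min\{K,\sqrt{2L}\}}4\ \le\ \rho^*(K,L)\ \le\ \min\Big\{\frac{(\sqrt K+1)^2}4,\ \ \sqrt L,\ \ \frac{\sqrt{2L}}4+O(L^{1/3})\Big\}.$$
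The upper bounds are achieved by weightings that do not depend on $\delta$.

We will work one context at a time and drop $x$ from the notation when it is fixed. Define
$$M_x(w)=\sum_i\frac1{n_i}\,\mathbb E_{S\sim\pi_i}\Big(\sum_{d\in S}\frac{w_{id}\delta_d}{p_{id}}\Big)^2 .$$

**Proposition 3.4.** If $M_x(w)\le\rho M_x(w')$ for all $x$, all $\delta\ge 0$ and all weightings $w'$, then $\hat U_w$ is $\rho$-competitive.

*Proof.* For any weighting,
$$\mathrm{Var}[\hat U_w]=\mathbb E_xM_x(w)-\sum_iU_i^2/n_i,\qquad U_i=\mathbb E_x\sum_dw_{id}\delta_d .$$
The $U_i$ are nonnegative and sum to $U$, so the subtracted term lies in $[0,U^2/n_{\min}]$. Apply this to $w$ and to the minimizer defining $V^*$. ∎

## 4 Balanced Inverse Propensity Scoring

### 4.1 Suboptimality of the Balanced IPS Estimator

Consider three items, two equally likely queries and one record from each of two loggers. Items are examined independently, with the probabilities in Table 1.

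| | $x_1$ | $x_2$ |
|---|---|---|
| $\delta(x,d)$, all $d$ | 1 | 1 |
| $p_{1d}(x)$, all $d$ | 1 | 0.6 |
| $p_{2d}(x)$, all $d$ | 0.6 | 1 |

*Table 1: Naive IPS has variance $1/2$ and Balanced IPS has variance $9/16$.*

Balancing overcounts all three items under one logger and undercounts all three under the other, so the errors add up. The next theorem gives the exact size of this effect. It covers deterministic rankers under the position-based click model.

**Theorem 4.1.** Let $L\ge2$. Suppose that, given the context and logger, items are observed independently with positive probabilities. Then
$$\mathrm{Var}[\hat U_{bal}]\le C_L\,\mathrm{Var}[\hat U_{naive}],\qquad C_L=\frac{L^2}{4(L-1)}.$$
For $L\ge3$, two loggers suffice to attain this ratio. Moreover, for $L\ge 3$ and each $\rho<C_L$ there is such a design in which Balanced IPS is not $\rho$-competitive.

*Proof.* Draw a logger $i$ with probability $n_i/n$. Put $\bar p_d=\mathbb E_i\,p_{id}$ and $\Delta(x)=\sum_d\delta_d$. Then
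$$n\mathrm{Var}[\hat U_{naive}]=\mathrm{Var}[\Delta]+\mathbb E_x\sum_d\delta_d^2\,\mathbb E_i\frac{1-p_{id}}{p_{id}}.\tag1$$
Let $Y=\sum_{d\in S}\delta_d/\bar p_d$ for a record from the random logger. The law of total variance gives $n\mathrm{Var}[\hat U_{bal}]\le\mathrm{Var}[Y]$, with equality if $Y$ has the same mean under every logger. We have $\mathbb E[Y\mid x]=\Delta(x)$ and, by Cauchy–Schwarz,
$$\mathrm{Var}[Y\mid x]\le\sum_d\frac{\delta_d^2}{\bar p_d^2}\Big(\mathbb E_i[p_{id}(1-p_{id})]+L\,\mathrm{Var}_i[p_{id}]\Big).$$
Since $\mathrm{Var}[p]=\mathbb E[(1-p)(\bar p-p)]$, the expression in parentheses equals
$$\mathbb E\big[(1-p)(L\bar p-(L-1)p)\big]\le C_L\,\bar p^2\,\mathbb E\frac{1-p}p .$$
This step is the AM–GM inequality. It is tight when $p$ takes only the values $1$ and $L\bar p/(2L-2)$. Comparing with (1) and using $C_L\ge1$ proves the bound.

For tightness, take $m$ equal logs. One context has probability $1-\varepsilon$ and $\delta=0$. Contexts $1,\dots,m$ have probability $\varepsilon/m$ each and $\delta=1$. Set $p_{id}(x)=1$ if $i=x$, and $p_{id}(x)=a=L/(m(L-2)+L)$ otherwise. In contexts $1,\dots,m$ we have $a=L\bar p_d/(2L-2)$, and the three inequalities above are tight. Hence
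$$\begin{aligned}n\mathrm{Var}[\hat U_{naive}]&=\varepsilon(1-\varepsilon)L^2+\varepsilon(m-1)(L-2),\\ n\mathrm{Var}[\hat U_{bal}]&=\varepsilon(1-\varepsilon)L^2+C_L\,\varepsilon(m-1)(L-2).\end{aligned}$$
Taking $m=2$ and $\varepsilon=1$ gives the ratio $C_L$. Taking $\varepsilon=1/m$ and $m\to\infty$ gives the last claim, because $nU^2/n_{\min}=L^2/m\to0$. ∎

### 4.2 Quantifying the Variance Increase

With no independence assumption, the loss from balancing is controlled by the size of a record.

**Theorem 4.2.** Balanced IPS is $\frac14(\sqrt K+1)^2$-competitive for every design.

*Proof.* Fix $x$ and a weighting $w$. Put $b_d=\delta_d/\sum_in_ip_{id}$ and $y_{id}=w_{id}\delta_d/(n_ip_{id})$, and let $c=K+\sqrt K$. For a logger $i$ and a nonempty set $S$ that it can reveal, let $\beta=\max_{d\in S}b_d$.

We have $1/\sqrt K+(K-1)/c=1$. Cauchy–Schwarz, with coefficient $\sqrt K$ on the largest term and $c$ on the others, therefore gives
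$$\Big(\sum_Sb_d\Big)^2\le c\sum_Sb_d^2-K\beta^2 .$$
Also $c\sum_Sb_dy_{id}\le c\beta\sum_Sy_{id}\le K\beta^2+\frac{c^2}{4K}(\sum_Sy_{id})^2$. Together these give
$$\Big(\sum_Sb_d\Big)^2\le\frac{(\sqrt K+1)^2}4\Big(\sum_Sy_{id}\Big)^2+c\sum_Sb_d(b_d-y_{id}).$$
Multiply by $n_i\pi_i(S)$ and sum over $i$ and $S$. The last term vanishes because $\sum_in_ip_{id}(b_d-y_{id})=0$. What remains is the hypothesis of Proposition 3.4. ∎

## 5 Lower Bounds

We now show that no estimator improves on the leading term $K/4$ when there are enough items.

**Theorem 5.1.** If $2\le k\le K$ and $k(k+1)/2\le L$, then $\rho^*(K,L)\ge(k+1)^2/(4k)$.

The largest admissible integer $k$ satisfies $k=K$ or $k+2>\sqrt{2L}$. Since $(k+1)^2/k>k+2$, the lower bound of Theorem 3.3 follows.

*Proof.* Take $m=k+1$ loggers with $N$ records each. The items are the edges of the complete graph on the loggers, and logger $i$ always reveals the $k$ edges at $i$. Any spare item gets utility zero and its own logger with $N$ records, and plays no further role. Contexts are uniform on $\mathcal X$. Fix $\rho>\rho^*(K,L)$ and a $\rho$-competitive estimator $\hat U$.

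Draw the patterns $\delta(x,\cdot)$ independently across contexts:

- with probability $\alpha$, the indicator of the star at a uniform vertex;
- with probability $\beta$, the indicator of a uniform edge;
- otherwise, zero.

Then $U\in[0,k]$, so we may clip $\hat U$ to this interval. The mean of $U$ is $\bar U=k\alpha+\beta$, and its variance is at most $k^2/|\mathcal X|$.

For a star, giving its center weight $1/(k+1)$ on each edge yields $NM_x=k^2/(k+1)$. For a single edge, an even split yields $NM_x=1/2$.

Now consider an ideal experiment in which every record receives a fresh pattern. It can be coupled to agree with the real one unless a context repeats, which has probability at most $n^2/|\mathcal X|$. Averaging the competitive guarantee over $\delta$ thus shows that, in the ideal experiment,
$$\mathbb E(\hat U-\bar U)^2\le\frac\rho N\Big(\frac{\alpha k^2}{k+1}+\frac\beta2+\bar U^2\Big)+O(|\mathcal X|^{-1/2}).\tag2$$
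The error term is uniform in $(\alpha,\beta)$ and in the choice of $\hat U$.

In the ideal experiment, let $Y\in\{0,1,k\}$ count the ones in a record. Under each of the $m$ loggers its distribution is
$$q(k)=\alpha/m,\qquad q(1)=(k\alpha+2\beta)/m,$$
so $\bar U=\frac m2\mathbb EY$. Given $Y$, the law of the rest of the record does not depend on $(\alpha,\beta)$.

Fix a small $\alpha_0>0$ and let $\beta_0=\alpha_0^2$. Let $q_0$ be the corresponding distribution, with mean $\bar y$ and variance $\sigma^2$. For small $\theta_0$, the distributions
$$q_\theta(y)=q_0(y)\big(1+\theta(y-\bar y)\big),\qquad|\theta|\le\theta_0,$$
all come from valid pairs $(\alpha,\beta)$. Along this path $\bar U$ has slope $m\sigma^2/2$, and the total Fisher information is at most $mN\sigma^2/(1-k\theta_0)$.

We apply the van Trees inequality [6] with a squared-cosine prior on $[-\theta_0,\theta_0]$. For an estimand of constant slope $s$ and Fisher information at most $\mathcal I$, it bounds the maximum risk of every estimator below by $s^2/(\mathcal I+10/\theta_0^2)$. Combine this with (2). Let $|\mathcal X|\to\infty$, multiply by $N$, let $N\to\infty$, and then let $\theta_0\to0$. We obtain
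$$\rho\Big(\frac{\alpha_0k^2}{k+1}+O(\alpha_0^2)\Big)\ge\frac{m\sigma^2}4=\frac{k(k+1)\alpha_0}4+O(\alpha_0^2).$$
Dividing by $\alpha_0$ and letting $\alpha_0\to0$ finishes the proof. ∎

This construction allows arbitrarily large logs, but its benchmark chooses weights separately for each context. For unbiased estimators, the same factor is unavoidable against Weighted IPS itself when positive utilities are rare.

**Proposition 5.2.** Let $k\ge2$, $N\ge1$ and $\rho<(k+1)^2/(4k)$. There is a design with $K=k$, $L=k^2$, positive propensities and two logs of size $N$ in which no unbiased estimator satisfies
$$\mathrm{Var}[\hat U]\le\rho\,\big(\mathrm{Var}[\hat U_{weight}]+U^2/N\big)\quad\text{for all }\delta\ge0.$$

*Proof.* Arrange the items in a $k\times k$ grid. One logger reveals a uniform row and the other a uniform column. Call rows and columns *lines*. Context $x_1$ has probability $\varepsilon$ and utility $\mathbf 1_B$ for a set of cells $B$. The only other context has utility zero.

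Suppose the required estimator exists for every small $\varepsilon$. The case $B=\emptyset$ forces it to output zero whenever all observed utilities are zero. For any $B$ we have $\mathbb E\hat U^2=O(\varepsilon)$. By Cauchy–Schwarz, logs containing $x_1$ more than once contribute $O(\varepsilon^{3/2})$ to its mean.

For a line $\ell$ and $j\le N$, consider the event that $x_1$ occurs only in record $j$ of the logger that can show $\ell$, and that this record shows $\ell$. Let $t_\ell(B\cap\ell)$ be $1/k$ times the sum over $j$ of the conditional means of $\hat U$ on these events. Then $t_\ell(\emptyset)=0$. As $\varepsilon\to0$, unbiasedness and Cauchy–Schwarz give
$$\sum_\ell t_\ell(B\cap\ell)=|B|+o(1),\qquad\mathbb E\hat U^2\ge(1-o(1))\frac{\varepsilon k}N\sum_\ell t_\ell(B\cap\ell)^2 .$$

Let $s_\ell$ be the sum of $t_{\ell'}(\ell\cap\ell')$ over the $k$ lines $\ell'$ crossing $\ell$. Summing the first identity over single cells gives $\sum_\ell s_\ell=k^2+o(1)$. So some line has $s_\ell\le k/2+o(1)$. For $B=\ell$, the sum of squares is at least
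$$(k-s_\ell+o(1))^2+s_\ell^2/k\ge k(k+1)/4-o(1).$$
Since $U^2=O(\varepsilon^2)$, it follows that $\mathrm{Var}[\hat U]\ge(1-o(1))\,\varepsilon k^2(k+1)/(4N)$.

Giving weight $1/(k+1)$ to the logger that can show $\ell$ yields $\mathrm{Var}[\hat U_{weight}]\le\varepsilon k^3/((k+1)N)$. For small $\varepsilon$ this contradicts the choice of $\rho$. ∎

## 6 Estimators with Square-Root Competitive Ratio

For $K=L$, Balanced IPS can lose $L/4$, while Theorem 5.1 forces only $\sqrt{L/8}$. We now close this gap.

Fix a context. For $p_{id}>0$, let $v_{id}$ be the vector whose coordinate $(i',S)$ is
$$\mathbf 1\{i'=i,\ d\in S\}\,\frac{\sqrt{\pi_i(S)/n_i}}{p_{id}} .$$
Then $M_x(w)=\|\sum_d\delta_d\sum_iw_{id}v_{id}\|^2$. Choosing a weighting amounts to choosing one point from each set $C_d=\mathrm{conv}\{v_{id}:p_{id}>0\}$. By Proposition 3.4, the following geometric statement gives the remaining upper bounds of Theorem 3.3.

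**Theorem 6.1.** Let $C_1,\dots,C_L$ be nonempty compact convex sets of nonnegative vectors in a Euclidean space. There are points $z_d\in C_d$ such that
$$\Big\|\sum_d\delta_dz_d\Big\|^2\le\rho_L\Big\|\sum_d\delta_du_d\Big\|^2\quad\text{for all }\delta\ge0\text{ and all }u_d\in C_d .$$
Here, with $\eta=L^{-1/6}$,
$$\rho_L=\min\Big\{\sqrt L,\ e^{6\eta}\big(\sqrt{L/8}+2\eta^{-2}\big)\Big\}=\sqrt{L/8}+O(L^{1/3}).$$

*Proof.* We pass to the dual problem, bound its value by mutual informations, and then bound those.

**Step 1: Duality.** Each pair $(\delta,u)$ imposes a closed constraint on $z$. By compactness it suffices to satisfy finitely many of them, say $(\delta_t,u_t)$. We may assume that all utilities and coordinates are positive: add $\varepsilon$ to each, and take a convergent subsequence of solutions as $\varepsilon\to0$.

The constraints are convex in $z$. By the minimax theorem, it suffices to satisfy each convex combination of them separately. Drop the constraints with coefficient zero and absorb the square roots of the other coefficients into $\delta_t$. Rescale so that the vectors $W_t=\sum_d\delta_{td}u_{td}$ satisfy $\sum_t\|W_t\|^2=1$. We must show that
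$$R^2:=\min_z\sum_t\Big\|\sum_d\delta_{td}z_d\Big\|^2\le\rho_L .$$
For a minimizer $z$, put
$$A_t=\frac1R\sum_d\delta_{td}z_d,\qquad r_d=\sum_t\delta_{td}A_t,\qquad\nu_d=\frac{\langle z_d,r_d\rangle}R .$$
Then $\sum_t\|A_t\|^2=1$ and $\sum_d\nu_d=1$. The gradient of the objective in $z_d$ is $2Rr_d$, so optimality gives
$$\langle u_{td},r_d\rangle\ge R\nu_d\quad\text{for all }t,d.\tag3$$

**Step 2: A stationary chain.** Draw an item $D\sim\nu$. Given $D=d$, move from a constraint $T'$ to a coordinate $J$ and then to a constraint $T$, with transition probabilities
$$P(j\mid t',d)=\frac{u_{t'd}(j)\,r_d(j)}{\langle u_{t'd},r_d\rangle},\qquad P(t\mid j,d)=\frac{\delta_{td}A_t(j)}{r_d(j)} .$$
Start $T'$ from the stationary distribution of this two-step chain. Then $(T,D)$ and $(T',D)$ have the same law, and all probabilities are positive. By (3), the product of the two transition probabilities is at most $u_{t'd}(j)\delta_{td}A_t(j)/(R\nu_d)$.

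Take expected logarithms, and use stationarity to replace $\delta_{TD}$ by $\delta_{T'D}$. Writing $H$ for entropy, we get
$$\log R\le H(D)+H(J\mid T',D)+H(T\mid J,D)+\mathbb E\log A_T(J)+\mathbb E\log\big(\delta_{T'D}u_{T'D}(J)\big).$$
Both $A_t(j)^2$ and $W_t(j)^2$ are probability distributions on pairs $(t,j)$, and $\delta_{td}u_{td}(j)/W_t(j)$ is a distribution on $d$. By Gibbs' inequality, the last two terms sum to at most
$$-\tfrac12H(T,J)-\tfrac12H(T',J)-H(D\mid T',J).$$
Writing $I$ for mutual information, the chain rule gives
$$\begin{aligned}H(J\mid T',D)-H(D\mid T',J)&=H(T',J)-H(T',D),\\ H(D)+H(T\mid J,D)&=H(T,D)-I(T;J\mid D).\end{aligned}$$
Since $H(T,D)=H(T',D)$ and $H(T)=H(T')$, we conclude that
$$\log R^2\le I(T;J)-I(T';J)-2I(T;J\mid D).\tag4$$

**Step 3: The bound $\sqrt L$.** Let $\Pi(t,j)=P(T=t)P(J=j)$ and
$$f_d(t)=\sqrt{\frac{P(T=t\mid D=d)}{P(T=t)}},\qquad g_d(j)=\sqrt{\frac{P(J=j\mid D=d)}{P(J=j)}}.$$
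Suppressing the arguments $t$ and $j$, these satisfy
$$\sum_d\nu_df_d^2=\sum_d\nu_dg_d^2=1,\qquad\sum_{t,j}\Pi f_d^2g_d^2=1.\tag5$$
Let $D'$ be a conditionally independent copy of $D$ given $(T,J)$. Define
$$F(t,j,d,d')=\Pi\,\nu_d\nu_{d'}\,f_d^2g_d^2\,f_{d'}g_{d'},$$
$$\Gamma=\mathbb E\log\frac{F(T,J,D,D')}{P(T,J,D,D')},\qquad\Lambda=\mathbb E\log\frac{\Pi(T',J)f_D(T')g_D(J)}{P(T',J)},$$
where each denominator is the joint mass function of its arguments. With $\kappa=\frac12I(T;D)+\frac12I(J;D)$, expanding the logarithms gives
$$\Gamma=\kappa-I(T;J\mid D)-I(T,J;D),\qquad\Lambda=\kappa-I(T';J).$$
We also have $2\kappa-I(T,J;D)=I(T;J)-I(T;J\mid D)$. So (4) says that $\log R^2\le\Gamma+\Lambda$.

By (5), $\sum_{d'}\nu_{d'}f_{d'}g_{d'}\le1$, and therefore $\sum F\le1$. Jensen's inequality gives $\Gamma\le0$ and
$$e^\Lambda\le\sum_{t,j}\Pi\max_df_dg_d\le\Big(\sum_d\sum_{t,j}\Pi f_d^2g_d^2\Big)^{1/2}=\sqrt L .$$
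Hence $R^2\le\sqrt L$.

**Step 4: The sharp constant.** We show that the bounds on $\Gamma$ and $\Lambda$ cannot both be tight. Let
$$\psi(r)=\min\{1,r/\eta\},\qquad\phi(r)=\psi(r)\max\{1,\eta r\}.$$
Then $\phi(r)\phi(1/r)=1$ and $\phi(r)\le\psi(r)+\eta r$. Because $D$ and $D'$ are exchangeable given $(T,J)$, multiplying $F$ by $\phi(f_{d'}/f_d)\,\phi(g_{d'}/g_d)$ leaves $\Gamma$ unchanged.

Each of the three sums
$$\sum F\frac{f_{d'}}{f_d},\qquad\sum F\frac{g_{d'}}{g_d},\qquad\sum F\frac{f_{d'}g_{d'}}{f_dg_d}$$
is at most $1$. For the first, use $f_dg_{d'}\le(f_d^2+g_{d'}^2)/2$ and (5). The second is symmetric. The third equals $\sum F$ after swapping $d$ and $d'$. Jensen's inequality therefore gives
$$e^\Gamma\le\sum F\,\psi(f_{d'}/f_d)\,\psi(g_{d'}/g_d)+3\eta.\tag6$$

Define vectors $a_{td},b_{jd}\in\mathbb R^L$ by
$$a_{td}(d')=\sqrt{\nu_{d'}}\,f_{d'}\,\psi(f_{d'}/f_d),\qquad b_{jd}(d')=\sqrt{\nu_{d'}}\,g_{d'}\,\psi(g_{d'}/g_d).$$
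They are nonnegative and have norm at most $1$. Put
$$c_d(t,j)=\langle a_{td},b_{jd}\rangle\in[0,1],\qquad\gamma_d=\sum_{t,j}\Pi f_d^2g_d^2\,c_d\in[0,1].$$
Then (6) reads $e^\Gamma\le\mathbb E\gamma_D+3\eta$.

The measure $\Pi f_d^2g_d^2$ is the product of the conditional laws of $T'$ and $J$ given $D=d$. So $\gamma_d=\langle\bar a_d,\bar b_d\rangle$, where $\bar a_d$ and $\bar b_d$ are the conditional means of $a_{T'd}$ and $b_{Jd}$. It follows that
$$\gamma_d\le\tfrac14\|\bar a_d+\bar b_d\|^2\le\tfrac14\,\mathbb E\big[\|a_{T'd}+b_{Jd}\|^2\mid D=d\big]\le\tfrac12+\tfrac12\,\mathbb E[c_d(T',J)\mid D=d].$$
Use $\log y\le2y-1-\log2$, and apply the last display to one of the two resulting copies of $\mathbb E\gamma_D$. This gives
$$\Gamma\le6\eta-\log2+\mathbb E\big[\gamma_D-\tfrac12+\tfrac12c_D(T',J)\big].$$
Add $\Lambda$ and apply Jensen's inequality once more:
$$2e^{-6\eta}R^2\le\sum_{t,j}\Pi\max_d\,f_dg_d\,e^{\gamma_d-1/2}e^{c_d/2}.$$
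Since $e^{c/2}\le1-c+\sqrt e\,c$ on $[0,1]$, the right side is at most
$$\sum_{t,j}\Pi\max_d\,f_dg_d\,e^{\gamma_d-1/2}(1-c_d)\ +\ e\sum_{t,j}\Pi\max_d\,f_dg_d\,c_d .$$

By Cauchy–Schwarz and $(1-c_d)^2\le1-c_d$, the first term is at most
$$\Big(\sum_de^{2\gamma_d-1}(1-\gamma_d)\Big)^{1/2}\le\sqrt{L/2},$$
as $e^{2\gamma-1}(1-\gamma)$ is largest at $\gamma=1/2$. For the second term, $\psi(r)\le r/\eta$ gives
$$f_dg_dc_d\le\eta^{-2}\sum_{d'}\nu_{d'}f_{d'}^2g_{d'}^2 .$$
By (5), that term is at most $e\eta^{-2}$. Hence $R^2\le e^{6\eta}(\sqrt{L/8}+2\eta^{-2})$. ∎

### 6.1 How can we compute good weights?

Theorem 6.1 is an existence result. At the cost of a constant factor, one convex program per context suffices.

**Definition 6.2 (Proportionally Fair IPS Estimator).** Let $\tau=2\sqrt L$. For variables $y_{id}\ge0$, one for each pair with $p_{id}>0$, write $z_d=\sum_iy_{id}v_{id}$, $Z=\sum_dz_d$ and $a_d=\sum_iy_{id}$. Minimize
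$$\tfrac12\|Z\|^2+\tfrac\tau2\sum_d\|z_d\|^2-\sum_d\log a_d ,$$
and use the weights $w_{id}=y_{id}/a_d$.

The minimum exists because the objective diverges when $y$ is large or some $a_d$ tends to zero. The program has at most $mL$ variables. Its coefficients involve only the log sizes and the probabilities of observing single items and pairs.

**Theorem 6.3.** The Proportionally Fair IPS Estimator is unbiased and $2\sqrt L$-competitive for every design.

*Proof.* The estimator is unbiased because it is defined by a weighting. The optimality conditions are $\langle v_{id},Z+\tau z_d\rangle\ge1/a_d$, with equality when $y_{id}>0$. Hence
$$s_d:=\langle z_d,Z\rangle=1-\tau\|z_d\|^2\in(0,1).$$
It follows that
$$\|Z\|^2\le L,\qquad\|z_d\|\le\tau^{-1/2},\qquad\tau\|z_d\|=\sqrt{\tau(1-s_d)}\le\tfrac12\sqrt{\tau/s_d}.$$

Fix $\delta\ge0$ and $u_d\in C_d$. Put $A=\sum_d\delta_dz_d/a_d$, $W=\sum_d\delta_du_d$ and $h_d=\langle z_d,A\rangle$. Then $0\le h_d\le\|A\|/\sqrt\tau$.

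All these vectors are nonnegative. Thus $\sum_d\|\delta_du_d\|^2\le\|W\|^2$. Likewise, $\xi_d\xi_{d'}\le(\xi_d^2+\xi_{d'}^2)/2$ gives $\|\sum_d\xi_dz_d\|^2\le\sum_ds_d\xi_d^2$ for all real $\xi$. Taking $\xi_d=h_d/s_d$ and applying Cauchy–Schwarz to $\langle A,\sum_d\xi_dz_d\rangle$ yields $\sum_dh_d^2/s_d\le\|A\|^2$.

The optimality conditions now give
$$\|A\|^2=\sum_d\frac{\delta_dh_d}{a_d}\le\sum_dh_d\langle\delta_du_d,Z\rangle+\sum_dh_d\,\tau\|z_d\|\,\|\delta_du_d\|\le\Big(\sqrt{L/\tau}+\frac{\sqrt\tau}2\Big)\|A\|\,\|W\| .$$
With $\tau=2\sqrt L$, this says $\|A\|^2\le2\sqrt L\,\|W\|^2$. Proposition 3.4 completes the proof. ∎

## 7 Conclusion

We asked how far the guarantees for pooling bandit logs extend to records that reveal several items. Under independent examination, Balanced IPS is guaranteed to be no worse than Naive IPS only for metrics over at most two items. Against the best nonnegative weighting, the optimal factor is asymptotically $\frac14\min\{K,\sqrt{2L}\}$. Unbiased linear estimators attain it, so bias and nonlinearity give no first-order gain in the worst case.

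These are worst-case results, and they are consistent with the gains reported for balancing in experiments [17]. Two questions remain open: the exact value of $\rho^*(K,L)$ for finite $K$ and $L$, and whether weights with the sharp constant can be computed efficiently, as they can for routing under congestion [2, 7].
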